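# On the Worst-Case Number of Regression Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many distinct fits linear quantile regression needs as the quantile level runs over $(0,1)$, for $n$ observations and $p$ coefficients including an intercept. The deterministic bound in the literature is the trivial $O(n^p)$. For $p=2$, we prove that the worst case has the same order as the planar $k$-set function, so it is superlinear and $O(n^{4/3})$. For each fixed $p\ge3$, we prove that it lies between $n^{p-1}e^{\Omega(\sqrt{\log n})}$ and $O(n^{p-c_p})$ with $c_p>0$. The exponent is exactly $p-1$ for designs with a bounded number of distinct covariate vectors, and for all designs if the $k$-set conjecture holds. The upper bound for $p\ge3$ extends to arbitrary convex penalties on the slopes.

## 1 Introduction

Linear quantile regression [14] is often solved at every quantile level. The resulting solution path, the *quantile regression process*, is used for conditional density estimation [25], rank-based inference [12] and conformal prediction [6]. The path is a step function, and the parametric simplex method computes it exactly by visiting its steps in order [15]. The number of steps therefore governs both the training time and the size of the fitted model.

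The length of a solution path has been analyzed for several learning methods. Gärtner, Jaggi and Maria [11] constructed exponentially long paths for the support vector machine, and Mairal and Yu [17] found the worst case for the lasso. For quantile regression, Portnoy [21] proved that the number of steps is $O_P(n\log n)$ under stochastic assumptions. For arbitrary data, the bound in use is $\binom np$, which counts all fits through $p$ observations (see, e.g., [13]).

To our knowledge, two questions have remained open, even for a single covariate. The first is whether the order $n^p$ can be improved without assumptions on the data. The second is how long the path can actually be.

We approach both through the $k$-set problem of discrete geometry, and we make two contributions.

First, we determine the worst case for a single covariate up to a constant factor: it is the planar $k$-set function. This yields an $O(n^{4/3}\log^2n)$-time algorithm for the whole process.

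Second, we show that in every fixed dimension the trivial bound is too large by a power of $n$, while more than order $n^{p-1}$ steps can occur. The main tool is a deterministic relation between the spacing of the fitted quantiles and the concentration of the residuals.

We do not obtain the numerical exponent for unrestricted designs. We prove that it is $p-1$ under the $k$-set conjecture, and that the value $p-1$ in any one dimension would imply the planar case of that conjecture.

Section 2 collects background, and Section 3 describes the counting method. Section 4 states the main theorems, which Section 5 compares with earlier bounds. Section 6 treats computation and penalties, and Section 7 concludes.

**Notation.** The observations are $(z_i,y_i)\in\mathbb R^{p-1}\times\mathbb R$, and $x_i=(1,z_i)$. A bar denotes a sample mean. A fit is $\beta=(a,b)\in\mathbb R\times\mathbb R^{p-1}$, with residuals $r_i(\beta)=y_i-a-z_i^\top b$. The $k$-th unit vector is $e_k$. A *kink* of a piecewise linear function is a point where its slope changes. Implicit constants may depend on $p$ unless stated otherwise.

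## 2 Preliminaries

### 2.1 The Quantile Regression Process

Suppose that the $x_i$ span $\mathbb R^p$. With $\rho_\tau(u)=u(\tau-1\{u<0\})$, let
$$V(\tau)=\min_\beta\sum_{i=1}^n\rho_\tau(r_i(\beta)).$$
The minimum is attained at a *vertex*, that is, a fit with zero residuals at $p$ observations whose $x_i$ are linearly independent [14]. For fixed $\beta$, the objective is affine in $\tau$ with slope $n(\bar y-\bar x^\top\beta)$. Hence $V$ is concave and piecewise linear.

Let $J$ be the number of linear pieces of $V$ on $(0,1)$. Each piece is served by a single vertex, and different pieces need different fits. Thus $J$ is the smallest number of fits that include a solution for every $\tau$. We write $J_p(n)$ for the maximum of $J$ over data sets with at most $n$ observations.

We will also use the profile
$$\Phi(u)=\min\Big\{\sum_i|r_i(\beta)|:\ \bar x^\top\beta=u\Big\}.$$
It is convex, piecewise linear and $n$-Lipschitz. Since $\rho_\tau(u)=|u|/2+(\tau-\frac12)u$,
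$$V(\tau)=\min_u\Big\{\tfrac12\Phi(u)+n(\tau-\tfrac12)(\bar y-u)\Big\}.\tag{1}$$
Therefore $J$ equals the number of kinks of $\Phi$.

Centering the covariates does not change $V$. When $\bar z=0$, we call $t=n\tau$ the *time*. By the subgradient condition, $\beta$ is optimal at time $t$ if and only if there are *scores* $s\in[0,1]^n$ with
$$s_i=1\text{ if }r_i(\beta)<0,\qquad s_i=0\text{ if }r_i(\beta)>0,\qquad \sum_is_i=t,\qquad \sum_is_iz_i=0.\tag{2}$$
The numbers $1-s_i$ are the regression rank scores of [12]. At $t=0$ and $t=n$, condition (2) is met by constant fits below and above all the data.

### 2.2 Levels in Arrangements

Each observation defines a hyperplane $\{\beta:r_i(\beta)=0\}$. We regard the $a$-axis as vertical. An arrangement of nonvertical hyperplanes is *simple* if hyperplanes with a common point always have linearly independent normals.

The *level* $\operatorname{lev}(\beta)$ is the number of hyperplanes passing strictly below $\beta$, which is the number of negative residuals. The *distance* $\operatorname{dist}(\beta,\beta')$ is the number of hyperplanes strictly separating $\beta$ and $\beta'$. In a simple arrangement, at most $p$ hyperplanes pass through a point. Hence the triangle inequality holds up to an additive $p$, and
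$$|\operatorname{lev}(\beta)-\operatorname{lev}(\beta')|\le\operatorname{dist}(\beta,\beta')+p.$$

Let $h_p(m,j)$ be the maximum number of vertices on $j$ consecutive levels of a simple arrangement of at most $m$ hyperplanes in $\mathbb R^p$. The *$k$-set function* is $h_p(m)=h_p(m,1)$. The *$k$-set conjecture* states that $h_p(m)=m^{p-1+o(1)}$; see [10] for the plane and [27] for a survey. We use the following published results.

**Lemma 2.1** (Tóth [26]; Dey [8]). *We have $m\,e^{\Omega(\sqrt{\log m})}\le h_2(m)\le O(m^{4/3})$.*

**Lemma 2.2** (Clarkson and Shor [7]). *In a simple arrangement of at most $m$ hyperplanes, the number of vertices within distance $k\ge1$ of any given point is $O(m^{\lfloor p/2\rfloor}k^{\lceil p/2\rceil})$.*

**Lemma 2.3** (Lovász lemma [16, 3, 27]). *Take $m$ points in general position in $\mathbb R^p$. Consider the simplices spanned by $p$ of them whose hyperplanes have exactly $k$ points below. A vertical line meets the relative interiors of $O(m^{p-1})$ of these simplices.*

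**Lemma 2.4** (Second selection lemma [1, 28]; see [18, Chapter 9]). *For each $p\ge3$ there is $\omega\ge1$ with the following property. Given $\alpha m^p$ full-dimensional simplices spanned by $m$ points in general position in $\mathbb R^{p-1}$, some point is interior to $\Omega(\alpha^\omega m^p)-O(m^{p-1})$ of them. For $p=3$, the factor $\alpha^\omega$ can be replaced by $\alpha^3/\log^2m$ [19].*

## 3 Proposed Counting Method

Suppose that $\bar z=0$ and that the arrangement is simple. By (2), a fit that is optimal at time $t$ satisfies
$$t-p\le\operatorname{lev}(\beta)\le t.\tag{3}$$
Summing over unit time intervals gives only $J=O(n\,h_p(n))$, which is no better than the trivial bound. We therefore need to count many levels together.

Let $(\beta,s)$ and $(\beta',s')$ satisfy (2) at times $t$ and $t'$. Then
$$(s_i'-s_i)\,x_i^\top(\beta'-\beta)\ge0\quad\text{for every }i.\tag{4}$$
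Summing (4) and using (2), we obtain
$$\sum_i|s_i'-s_i|\,|r_i(\beta')-r_i(\beta)|=(t'-t)(a'-a).\tag{5}$$
In particular, $t<t'$ implies $a\le a'$, which is the known monotonicity of the fitted quantile at the design mean [4]. The identity also controls the residuals.

**Lemma 3.1** (Spacing and residuals). *If $|t-t'|\le\Delta$, then at least $\operatorname{dist}(\beta,\beta')-\Delta$ observations satisfy $|r_i(\beta)|<|a'-a|$.*

*Proof.* A separating hyperplane has $|s_i'-s_i|=1$ and contributes more than $|r_i(\beta)|$ to the left side of (5). The right side is at most $\Delta|a'-a|$. So at most $\Delta$ separating hyperplanes have $|r_i(\beta)|\ge|a'-a|$. ∎

This is a deterministic counterpart of the reciprocal relation between quantile spacing and density [24]. When the path crosses many hyperplanes in a short time, many residuals are smaller than one quantile spacing. We can then move $\beta$ vertically past many hyperplanes while $a$ stays between the same two fitted quantiles. Locally, this lets us read the time from $b$ alone and cancel the growth of the level with auxiliary hyperplanes.

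We apply the idea at several scales. Fix an integer $L\ge2$, and put $D=\lceil n^{1/L}\rceil$ and $N=D^L$. For each integer $0\le k\le n$, fix a fit $\beta(k)$ satisfying (2) at time $k$, with intercept $a(k)$. Let $T_l$ consist of $n$ and the multiples of $D^l$ in $[0,n]$.

Consider a fit $\beta$ together with a time $t\in(0,n)$ at which it is optimal. Let $t^-\le t<t^+$ be consecutive elements of $T_l$. We call $\beta$ *slow at scale $l$* if
$$\min\{\operatorname{dist}(\beta,\beta(t^-)),\ \operatorname{dist}(\beta,\beta(t^+))\}\le2D^{l+1},$$
and *fast* otherwise. Every fit is slow at scale $L-1$.

A *cell* is an intersection of at most $L$ closed simplices. Its *load* is the number of data hyperplanes that meet it. The following procedure is used only in the analysis.

> **Algorithm 1: Covering a finite set $Q$ of optimal fits**
>
> For $l=1,\dots,L-1$:
> 1. Let $Q_l$ contain the fits whose smallest slow scale in $\{1,\dots,L-1\}$ is $l$.
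> 2. Cover $Q_l$ by simplices of load at most $D^l$.
> 3. For $l'=l-1,\dots,1$, cover the fits of $Q_l$ in each current cell by subcells of load at most $D^{l'}$.

Each final cell contains $O(D^p)$ vertices, so it suffices to count cells.

## 4 Theoretical Analyses

This section states the bounds and outlines the arguments. Complete proofs are in the Appendix.

**Assumption 4.1.** The upper bounds use these conditions.

- **A0.** The $x_i=(1,z_i)$ span $\mathbb R^p$, and $\bar z=0$.
- **A1.** The data hyperplanes form a simple arrangement.
- **A2.** The number $\gamma\in(0,1]$ is such that, for every $\eta>0$, we have $h_p(m,j)=O_\eta\big(m^{p+\eta}(j/m)^\gamma\big)$ for all $1\le j\le m$.

Conditions A0 and A1 lose no generality in bounding $J$. The function $V$ depends continuously on full-rank data, and its failure to be affine on $J-1$ disjoint intervals survives small perturbations. So a sufficiently small perturbation cannot reduce $J$, and a generic perturbation of the responses gives A1.

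Condition A2 does not involve the data, and it always holds for some $\gamma$.

**Lemma 4.1** (Valid values of $\gamma$). *For every $p\ge3$, A2 holds with $\gamma=1/\omega$. For $p=3$, it holds with $\gamma=1/3$. Under the $k$-set conjecture in $\mathbb R^p$, it holds with $\gamma=1$. Moreover, a simple arrangement of at most $m$ hyperplanes in $q$ parallel classes has $O(q^pjm^{p-1})$ vertices on any $j$ consecutive levels.*

### 4.1 Lower Bound on $J_p(n)$

**Theorem 4.1** (Long paths). *For all integers $p\ge2$ and $m\ge2$,*
$$J_p(16pm)\ge m^{p-2}h_2(m).$$

For fixed $p$, Lemma 2.1 gives $J_p(n)\ge n^{p-1}e^{\Omega(\sqrt{\log n})}$. The theorem also covers growing dimension. Since $h_2(m)\ge m-1$ and $J_p(n)\le\binom np$, we have $\log J_p(n)=\Theta(p\log(n/p))$ for $n\ge48p$, with absolute constants.

**Proof Overview.** One group of observations forces the intercept to follow a planar level as the first slope varies. Observations with large covariates make that slope sweep its range $m^{p-2}$ times. They come in opposite pairs, so their effect on the intercept is bounded. The zigzag follows the idea of deformed products [2, 22].

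### 4.2 Upper Bounds on $J_p(n)$

**Theorem 4.2** (One covariate). *We have $J_2(n)=\Theta(h_2(n))$. In particular,*
$$n\,e^{\Omega(\sqrt{\log n})}\le J_2(n)\le O(n^{4/3}).$$

**Proof Overview.** The total score on any half-line of covariate values containing the mean is nondecreasing in time. Consequently, the level measured along the $b$-axis has total variation $O(n)$, up to a bounded rounding error. Steep auxiliary lines cancel this variation and put the path on a bounded number of levels.

**Theorem 4.3** (Several covariates). *Fix $p\ge3$ and a number $\gamma$ satisfying A2. Then*
$$J_p(n)\le n^{p-\gamma+o(1)}.$$
*In particular, $J_p(n)=O(n^{p-c_p})$ for some $c_p>0$, and $J_3(n)\le n^{8/3+o(1)}$. Under the $k$-set conjecture in $\mathbb R^p$, $J_p(n)=n^{p-1+o(1)}$.*

**Proof Overview.** Lemma 2.2 bounds the number of simplices in Step 2 of Algorithm 1. In Step 3, Lemma 3.1 places the fits of a cell in a bounded number of narrow bands of levels of auxiliary arrangements. By A2, each refinement multiplies the number of cells by about $D^{p-\gamma}$.

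For replicated designs, the exponents match without any conjecture.

**Theorem 4.4** (Replicated designs). *Fix $p\ge3$ and $q\ge6p$. Among data sets with at most $n$ observations and at most $q$ distinct covariate vectors, which may depend on $n$, the maximum of $J$ is $\Omega(n^{p-1})$ and at most $n^{p-1+o(1)}$.*

**Proof Overview.** The auxiliary arrangements have at most $q+1$ parallel classes, so the last part of Lemma 4.1 applies. The construction for Theorem 4.1 can be carried out with $6p$ covariate vectors.

## 5 Comparisons of Path Lengths to Existing Bounds

Two earlier results are closest to ours.

**Result 5.1** (Random errors; Portnoy [21]). *For fixed $p$, under regularity conditions on the design and the error distribution, $J=O_P(n\log n)$.*

**Result 5.2** (No intercept; after Rörig, Witte and Ziegler [22]). *For fixed $p\ge2$, if the $x_i$ may be arbitrary vectors in $\mathbb R^p$, the maximum of $J$ is $\Theta(n^p)$.*

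Result 5.2 translates the theorem of [22] on planar sections of zonotopes into regression terms. The Appendix gives a short derivation.

Theorem 4.1 shows that Result 5.1 has no deterministic version, even for $p=2$, because $e^{c\sqrt{\log n}}$ outgrows every power of $\log n$. Result 5.2 shows that our upper bounds depend on the intercept. No argument valid for all design matrices can improve the order $n^p$.

The link between a single regression quantile and $k$-sets is also known. Shetiya et al. [23] used it to compute one quantile for $p=2$ in $O(n^{4/3}\operatorname{polylog}n)$ time. Applying a $k$-set bound to each level separately loses a factor $n$. Theorem 4.2 removes that factor, and it converts any bound on $h_2$ into the same bound on $J_2$.

## 6 Some Extensions of the Results

We give two extensions, one on computation and one on regularization.

### 6.1 Subquadratic Computation of the Whole Process

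The standard parametric simplex method spends $O(n)$ operations per step. For one covariate, we can combine Theorem 4.2 with the level-tracing method of Edelsbrunner and Welzl [9].

**Theorem 6.1** (Computation). *Let $p=2$. Assume A0 and A1, that the $z_i$ are distinct, and that no nonempty proper subset of them sums to zero. Then the whole process can be computed with $O(n^{4/3}\log^2n)$ arithmetic operations and comparisons.*

### 6.2 Penalized Quantile Regression

Let $P:\mathbb R^{p-1}\to[0,\infty)$ be convex with $P(0)=0$, and consider
$$\min_\beta\ \sum_i\rho_\tau(r_i(\beta))+P(b).\tag{6}$$
The path need not be a step function, so we count the sign vectors of the residuals along it.

**Theorem 6.2** (Convex penalties). *Fix $p\ge3$ and assume A0–A2. Over all $\tau\in(0,1)$, the minimizers of (6) have at most $n^{p-\gamma+o(1)}$ distinct residual sign vectors, uniformly in $P$ and the data.*

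For the ridge, lasso and elastic net penalties, the optimality conditions are linear once the signs of the residuals and slopes are fixed. The same bound therefore holds for the number of convex pieces of the solution graph $\{(\tau,\beta)\}$.

## 7 Conclusion

With one covariate, the worst-case length of the quantile regression process is the planar $k$-set function, up to constants. In every higher fixed dimension, its exponent is at least $p-1$ and strictly less than $p$. The exponent equals $p-1$ for replicated designs, and for all designs under the $k$-set conjecture. It remains open whether $n^{p-2}h_2(n)$ is the exact order for $p\ge3$.

## Appendix: Proofs

### Proof of Lemma 4.1

This is the argument of [3, 1], applied to $j$ levels at once. Represent the hyperplane $a=y-z^\top b$ by the point $(z,y)$. A vertex of level $k$ becomes a simplex whose hyperplane has $k$ points below it. Because the arrangement is simple, a small perturbation into general position preserves these simplices and their levels.

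Suppose that $j$ levels contain $\alpha m^p$ vertices, and project their simplices to $z$-space. By Lemma 2.3, any point is interior to $O(jm^{p-1})$ of the projections. Lemma 2.4 then gives $\alpha^\omega=O(j/m)$, and $\alpha^3=O((j/m)\log^2m)$ when $p=3$. This proves the first two claims. The third follows from $h_p(m,j)\le jh_p(m)$.

With $q$ parallel classes, each unperturbed projection is one of at most $q^p$ nondegenerate simplices. Choose an interior point of each. These points remain interior after a small perturbation, and applying Lemma 2.3 at each of them proves the last claim. ∎

### Proof of Theorem 4.1

Let $\zeta(u)$ be the distance from $u$ to the nearest even integer.

**Lemma A.1.** *For $d\ge1$, define $b^*(u)\in\mathbb R^d$ by $b_k^*(u)=\zeta(m^{d-k}u)$. There is a function $G_d(b)=\sum_\nu|\ell_\nu(b)|$, with $(d-1)(2m+3)$ affine functions $\ell_\nu$, such that:*

1. *If $b_d=u\in[0,1]$, then $G_d(b)\ge G_d(b^*(u))+\|b-b^*(u)\|_1$.*
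2. *At any $b$, at most $3(d-1)$ terms satisfy $|\ell_\nu(b)|<1$.*

*Proof.* Put
$$f(v,u)=|v-2|+\sum_{j=0}^m\big(|mu-2j+v|+|mu-2j-v|\big).$$
The $j$-th summand equals $2\max\{|v|,|mu-2j|\}$. For $u\in[0,1]$, the slope of $f$ in $v$ is therefore at most $-1$ on $v<\zeta(mu)$ and at least $1$ on $v>\zeta(mu)$.

Set $G_1=0$ and
$$G_d(b)=G_{d-1}(b_1,\dots,b_{d-1})+W_d\,f(b_{d-1},b_d),$$
where $W_d$ is one plus the Lipschitz constant of $G_{d-1}$ in its last argument. Replacing $b_{d-1}$ by $\zeta(mu)$ lowers $G_d$ by at least $|b_{d-1}-\zeta(mu)|$. Claim 1 follows by induction, using $\zeta(m\zeta(u))=\zeta(mu)$.

In each copy of $f$, at most one term $|mu-2j+v|$ and at most one term $|mu-2j-v|$ are below $1$. Counting also $|v-2|$ and using $W_d\ge1$ gives claim 2. ∎

**Step 1: the data.** Let $d=p-1$ and $h=h_2(m)$. Take a simple arrangement of at most $m$ lines $v\mapsto y_i-c_iv$ with $h$ vertices on some level $k$. After an affine change of $v$, all its vertices lie over $(0,1)$. The $h$ vertices are distinct kinks of the $(k+1)$-th smallest of these functions.

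Add at most $m-1$ constant functions, far above or far below. This gives an odd number of functions, at most $2m-1$, whose median $\mu(v)$ has kinks $v_1,\dots,v_h\in(0,1)$.

For each function, take $6p$ copies of the observation $(c_ie_1,y_i)$. For each term $\ell_\nu(b)=\alpha_\nu-w_\nu^\top b$ of $G_d$, take the two observations $\pm M(w_\nu,\alpha_\nu)$, where $M\ge1$ will be large. The sum of absolute residuals is the coercive convex function
$$F(a,b)=6p\sum_i|y_i-c_ib_1-a|+2\sum_\nu\max\{M|\ell_\nu(b)|,|a|\}.$$
Define $\Psi(u)=\min\{F(a,b):b_d=u\}$.

**Step 2: the minimizers.** For $u\in[0,1]$, we have $F(0,b^*(u))\le K+2MG_d(b^*(u))$, with $K$ independent of $M$ and $u$. By Lemma A.1, every minimizer defining $\Psi(u)$ satisfies
$$6p\sum_i|y_i-c_ib_1-a|+2M\|b-b^*(u)\|_1\le K.$$
Thus $|b_1-b_1^*(u)|\le K/(2M)$, and $|a|\le K'$ for some $K'$ independent of $M$ and $u$.

Take $M>K'$. At a minimizer, the terms with $|\ell_\nu(b)|\ge1$ are locally constant in $a$. The other terms of the second sum in $F$ have total slope at most $6(d-1)<6p$ in absolute value. If $a\ne\mu(b_1)$, the first sum decreases at rate at least $6p$ as $a$ moves toward the median. Hence every minimizer has $a=\mu(b_1)$.

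**Step 3: the kinks.** Choose $\delta>0$ so that the intervals $[v_k-\delta,v_k+\delta]$ are disjoint and lie in $(0,1)$. Increase $M$ so that $K/(2M)<\delta$. The preimages of these intervals under $b_1^*(u)=\zeta(m^{d-1}u)$ form $m^{d-1}h$ disjoint intervals in $[0,1]$.

At the two ends of such an interval, the minimizers have $b_1$ on opposite sides of some $v_k$. If $\Psi$ were affine on the interval, convexity would make every point of the segment between these minimizers a minimizer. By Step 2, $\mu$ would then be affine across $v_k$, a contradiction. So $\Psi$ is not affine on any of the intervals.

**Step 4: the design mean.** Let $\Psi_\Lambda(u)=\min\{F(a,b):b_d+a/\Lambda=u\}$. Since $F$ is coercive and Lipschitz, $\Psi_\Lambda\to\Psi$ pointwise as $\Lambda\to\infty$. Fix $\Lambda$ so large that $\Psi_\Lambda$ is not affine on any of the intervals.

Add two observations $(z^*,Y)$ and $(z^*,-Y)$, choosing $z^*$ so that the new mean is $\bar z=\Lambda e_d$. They add $2\max\{Y,|a+b^\top z^*|\}$ to $F$. For large $Y$, this term takes its minimum value $2Y$ at all minimizers defining $\Psi_\Lambda(u)$ with $u\in[0,1]$. Hence $\Phi(\Lambda u)=\Psi_\Lambda(u)+2Y$ on $[0,1]$, and $\Phi$ has at least $m^{p-2}h$ kinks.

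The number of observations is at most $6p(2m-1)+2(p-2)(2m+3)+2\le16pm$. ∎

### Proof of Theorem 4.2

We prove that, for $0<\varepsilon\le1$ and $n\ge4/\varepsilon$,
$$J_2(n)=O\big(\varepsilon^{-3}h_2(\lfloor\varepsilon n\rfloor)\big).\tag{7}$$
Taking $\varepsilon=1$ gives the upper bound. For large $n$, Theorem 4.1 and (7) with $\varepsilon=1/1024$ give
$$h_2(n)\le J_2(32n)\le C\,h_2(\lfloor n/32\rfloor)\le C\,J_2(n),$$
which is the lower bound.

To prove (7), perturb the data so that A0 and A1 hold and the centered $z_i$ are distinct and nonzero. For each piece of $V$, choose an interior time, an optimal vertex and its scores. The intercepts of these vertices increase strictly with time.

**Step 1: monotone score sums.** Let $I=(-\infty,z^*]$ with $z^*\ge0$. We claim that $\sum_{z_i\in I}s_i$ is nondecreasing along the sequence.

For two of the vertices, with $t<t'$, put
$$\delta_i=s_i'-s_i,\qquad c=\frac{b'-b}{a'-a},\qquad g(z)=1+cz.$$
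By (2) and (4), we have $\delta_ig(z_i)\ge0$, $\sum_i\delta_i>0$ and $\sum_i\delta_iz_i=0$. There are three cases.

- If $c\le0$ and $g(z^*)>0$, then $g>0$ on $I$. So $\delta_i\ge0$ whenever $z_i\in I$.
- If $c\le0$ and $g(z^*)\le0$, then $g<0$ outside $I$. So $\sum_{z_i\in I}\delta_i\ge\sum_i\delta_i>0$.
- If $c>0$, then $1\{z\in I\}+cz$ has the same sign as $g(z)$ everywhere. So $\sum_{z_i\in I}\delta_i=\sum_i\delta_i(1\{z_i\in I\}+cz_i)\ge0$.

This proves the claim. By symmetry, it also holds for $[z^*,\infty)$ with $z^*\le0$. The score sum over an interval on one side of zero is thus a difference of two nondecreasing sequences in $[0,n]$. Its total variation is at most $2n$.

**Step 2: levels along the $b$-axis.** Split the observations, in order of $z_i$, into $O(1/\varepsilon)$ groups. Each group has at most $\varepsilon n/4$ members and lies on one side of zero. Let $S$ be a union of at most two groups, and consider the vertices whose two zero residuals belong to $S$. The $O(\varepsilon^{-2})$ choices of $S$ cover all vertices.

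Now regard the $b$-axis as vertical. The line $b=(y_i-a)/z_i$ passes below $\beta$ exactly when $z_ir_i(\beta)<0$. The level of a vertex among the lines of $S$ therefore lies in $[A-2,A]$, where
$$A=\sum_{i\in S,\ z_i>0}s_i+\sum_{i\in S,\ z_i<0}(1-s_i).$$
By Step 1, $A$ has total variation at most $4n$.

Let $A^+$ and $A^-$ be the cumulative increase and decrease of $A$ along the selected vertices, and put $\kappa=\lfloor A^+\rfloor-\lfloor A^-\rfloor$. This integer sequence has total variation at most $4n$. The level minus $\kappa$ lies in a fixed open interval of length $4$, so it takes at most four values.

**Step 3: cancellation.** Cut the selected vertices greedily into $O(1/\varepsilon)$ consecutive runs, within each of which $\kappa$ has total variation at most $\varepsilon n/2$. Fix a run.

For each unit increase of $\kappa$ between successive vertices, add a line $b=M(a-a^\circ)$, with $a^\circ$ strictly between their intercepts. For large $M$, it passes below all earlier vertices and above all later ones. For each unit decrease, add such a line with slope $-M$. Perturb the new lines to make the arrangement simple.

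The new lines contribute a constant minus $\kappa$ to the level. So the run lies on at most four levels of an arrangement of at most $\varepsilon n$ lines, and it has at most $4h_2(\lfloor\varepsilon n\rfloor)$ vertices. Summing over runs and choices of $S$ proves (7). ∎

### Proof of Theorem 4.3

Assume A0 and A1, and use the notation of Section 3. Constants may depend on $p$, $L$ and $\eta$. We take $n$ so large that $D\ge2p(p+1)$.

The first lemma is a standard random-sampling construction, in the spirit of [7, 5].

**Lemma A.2.** *Let $H$ be a simple arrangement of at most $m$ hyperplanes, let $Q$ be finite, and let $2p(p+1)\le j\le m$. Suppose that at most $v$ vertices lie within distance $j$ of a point of $Q$. Then $Q$ can be covered by*
$$O\Big(\big(v/j^p+(m/j)^{p-1}\big)\log^pm\Big)$$
*closed simplices, each met by at most $j$ hyperplanes of $H$.*

*Proof.* Form $R\subseteq H$ by keeping each hyperplane independently with probability $\pi=\min\{1,C(\log m)/j\}$. The set of hyperplanes meeting the interior of a simplex is determined by the sign vectors of its corners, so there are $O(m^{p(p+1)})$ such sets. For large $C$, a union bound shows that, with probability at least $3/4$, each such set with more than $j/2$ members intersects $R$. Call this event $E$.

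Enclose $Q$ in a large generic simplex $B$. The hyperplanes of $R$ cut $B$ into simple polytopes. Keep the closed polytopes that meet $Q$, and take their bottom-vertex triangulations. For a simple polytope, this uses at most $p!$ simplices per corner.

On $E$, the interior of each resulting simplex meets at most $j/2$ hyperplanes. Any other hyperplane meeting the simplex contains one of its corners, and there are at most $p(p+1)\le j/2$ of these.

Any two points of a kept polytope lie in a full-dimensional simplex contained in it. On $E$, their distance is thus at most $j/2$. So every corner of a kept polytope that is interior to $B$ is one of the $v$ vertices, with all $p$ of its hyperplanes in $R$. The expected number of such vertices is at most $\pi^pv$. The expected number of corners on the boundary of $B$ is $O((1+\pi m)^{p-1})$.

Each corner belongs to at most $2^p$ polytopes. Markov's inequality gives an outcome in $E$ with the stated number of simplices. ∎

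The next lemma is the main step.

**Lemma A.3.** *Let $1\le l<L$, and let $\sigma$ be a cell of load at most $D^{l+1}$. Let $Q\subset\sigma$ be a finite set of optimal fits that are fast at scale $l$. Then $Q$ can be covered by $O(D^{p-\gamma}N^\eta\log^pN)$ simplices whose intersections with $\sigma$ have load at most $D^l$.*

*Proof.* Take $\beta=(a,b)\in Q$, with time $t$. Its distances from $\beta(t^-)$ and $\beta(t^+)$ are positive, so (5) gives $a(t^-)<a<a(t^+)$. Put
$$w=\min\{a-a(t^-),\ a(t^+)-a\}.$$
Apply Lemma 3.1 to the endpoint attaining this minimum. More than $2D^{l+1}-D^l\ge D^{l+1}$ hyperplanes meet the vertical segment $(a-w,a+w)\times\{b\}$. This exceeds the load of $\sigma$, so the segment is not contained in $\sigma$.

Hence one of the at most $L(p+1)$ inequalities defining $\sigma$ holds at $\beta$ and fails elsewhere on the segment. Its boundary is the graph of an affine function $\varphi$ of $b$, and
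$$a(t^-)<\varphi(b)<a(t^+).\tag{8}$$
Divide $Q$ into $O(1)$ classes according to this inequality. It suffices to cover one class, so we fix $\varphi$.

Define $\kappa(b)=\#\{k\in\{1,\dots,n\}:a(k)<\varphi(b)\}$. The sequence $a(k)$ is nondecreasing, so (8) gives $t^-\le\kappa(b)<t^+$. Together with (3), this yields
$$|\operatorname{lev}(\beta)-\kappa(b)|\le D^l+p\le2D^l.\tag{9}$$
Let $\kappa_0$ and $\kappa_1$ be the minimum and maximum of $\kappa$ on the class. The level varies by at most $D^{l+1}$ on $\sigma$, so
$$\kappa_1-\kappa_0\le D^{l+1}+4D^l\le2D^{l+1}.$$

Form an auxiliary arrangement from the data hyperplanes meeting $\sigma$ and the parallel hyperplanes
$$a=M\big(\varphi(b)-a(k)-\delta\big),\qquad k=\kappa_0+1,\dots,\kappa_1.$$
Choose $\delta>0$ small and then $M$ large. The $k$-th new hyperplane then passes strictly below a point of the class if $\varphi(b)\le a(k)$, that is, if $k>\kappa(b)$. Otherwise it passes strictly above. A small generic change of the new offsets preserves this and makes the arrangement simple. It has at most $3D^{l+1}$ hyperplanes.

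The new hyperplanes contribute $\kappa_1-\kappa(b)$ to the level. The omitted data hyperplanes contribute a constant on $\sigma$. Thus the auxiliary level of a point of the class is $\operatorname{lev}(\beta)-\kappa(b)$ plus a constant. By (9), it lies within $2D^l$ of that constant.

All auxiliary vertices within distance $D^l$ of the class therefore lie on at most $9D^l$ consecutive levels. By A2, their number is $O(D^{(l+1)p}N^\eta D^{-\gamma})$. Lemma A.2 with $m=3D^{l+1}$ and $j=D^l$ gives the required number of simplices. Every data hyperplane meeting $\sigma$ belongs to the auxiliary arrangement, so the load bound follows. ∎

Now let $Q$ be any finite set of optimal fits with distinct residual sign vectors, such as one vertex for each piece of $V$. Assign each fit a time at which it is optimal, and run Algorithm 1.

In Step 2, a vertex within distance $D^l$ of $Q_l$ is within distance $3D^{l+1}$ of some $\beta(k)$ with $k\in T_l$. There are $O(N/D^l)$ such $k$. By Lemma 2.2, the number $v$ of these vertices satisfies
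$$\frac{v}{D^{lp}}=O\Big(D^{\lceil p/2\rceil}(N/D^l)^{1+\lfloor p/2\rfloor}\Big).$$
For $p\ge3$, we have $1+\lfloor p/2\rfloor\le p-1\le p-\gamma$. So Lemma A.2 covers $Q_l$ by $O(D^p(N/D^l)^{p-\gamma}\log^pN)$ simplices of load at most $D^l$.

The fits in $Q_l$ are fast at scales $l-1,\dots,1$. Hence Lemma A.3 applies to each refinement in Step 3, and every resulting cell is an intersection of at most $l$ simplices. The number of final cells is
$$O\big(D^pN^{p-\gamma+L\eta}\log^{pL}N\big).$$
Each has load at most $D$, so it contains $O(D^p)$ sign vectors.

Take $\eta=1/L^2$, sum over $l$, and use $D=N^{1/L}$ and $N\le2^Ln$. This gives
$$|Q|=O\big(n^{p-\gamma+(2p+2)/L}\big).$$
Since $L$ is arbitrary, the main bound follows. The remaining claims follow from Lemma 4.1 and Theorem 4.1. ∎

### Proof of Theorem 4.4

Condition A1 is obtained by perturbing only the responses, so the number of covariate vectors is unchanged. The preceding proof uses A2 only for the auxiliary arrangements in Lemma A.3, which have at most $q+1$ parallel classes. The last part of Lemma 4.1 supplies the required estimate with $\gamma=1$.

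For the lower bound, start the construction for Theorem 4.1 with two families of $\lfloor m/2\rfloor$ parallel lines. Number each family upward from zero. Lines $i$ and $j$ of different families meet at level $i+j$, so one level has $\lfloor m/2\rfloor$ vertices. The construction gives $J\ge m^{p-2}\lfloor m/2\rfloor$.

It uses at most three covariate vectors for the lines, six for each of the $p-2$ copies of $f$, and one in Step 4. The total is at most $6p$. ∎

### Proof of Result 5.2

The upper bound is $\binom np$. For the lower bound, use Lemma A.1 with $d=p$ and put
$$F(b)=\sum_{i=1}^m\Big|b_1-\frac i{m+1}\Big|+(m+1)G_p(b),\qquad b\in\mathbb R^p.$$
This is a sum of $O(m)$ absolute residuals in a model without an intercept. Given $b_p=u\in[0,1]$, its minimizer is $b^*(u)$.

On each of $m^{p-1}$ intervals of $u$, the map $b^*$ is affine and $b_1^*$ traverses $[0,1]$. Both parts of $F(b^*(u))$ are convex there, and the first has $m$ kinks. The profile therefore has at least $m^p$ kinks.

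As in Step 4 of the proof of Theorem 4.1, add two observations $(x^*,\pm Y)$ that shift the profile on $[0,1]$ by a constant and make $\sum_ix_i=\Lambda e_p$. Choose $\Lambda$ larger than the Lipschitz constant of $F$. As in (1), $u$ is optimal when $(2\tau-1)\Lambda$ is a subgradient of the profile at $u$. Each kink thus gives its own piece of $V$. ∎

### Proof of Theorem 6.1

We run the parametric simplex method [15]. It starts at $t=0$ from the edge of the lower convex hull of the data that lies over $z=0$.

At a vertex, the two scores with zero residual are affine functions of $t$ determined by (2). They can be computed in constant time from the number of negative residuals and the sum of their covariates. Increase $t$ until one of these scores reaches $0$ or $1$. If $t<n$, the other lies strictly between $0$ and $1$, since otherwise a nonempty proper subset of the $z_i$ would sum to zero.

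Release the first observation. Move along the line of the second, with $a$ increasing, until another line is met. Let $g$ be the affine function of $z$ that vanishes at the retained covariate and has $g(0)=1$. For either the released or the entering observation $j$, the score at the corresponding vertex changes at rate $1/g(z_j)$ in $t$. Along the move, its residual changes at rate $-g(z_j)$ in $a$.

Thus (2) is preserved during the move, which is finite by coercivity. The entering score then moves into $(0,1)$. Every vertex visited is therefore optimal on an interval of positive length, and there are $J-1$ moves.

Each move is a ray-shooting query against the envelopes of the lines above and below the current edge. Between moves, one line is inserted and one is deleted. The structure of Overmars and van Leeuwen [20] supports these operations in $O(\log^2n)$ time, as in [9]. The total is $O((n+J)\log^2n)$, and Theorem 4.2 completes the proof. ∎

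### Proof of Theorem 6.2

For (6), the last equation in (2) becomes $\sum_is_iz_i=-\xi$ with $\xi\in\partial P(b)$. The other conditions, and hence (3), are unchanged. Minimizers exist for $0<t<n$ by coercivity. At $t=0$ and $t=n$, the same constant fits as before satisfy the conditions with $\xi=0$.

Summing (4) and using the monotonicity of $\partial P$ gives
$$\sum_i|s_i'-s_i|\,|r_i(\beta')-r_i(\beta)|=(t'-t)(a'-a)-(\xi'-\xi)^\top(b'-b)\le(t'-t)(a'-a).$$
Lemma 3.1 and the proof of Theorem 4.3 use optimality only through (3) and this inequality. That proof bounds every finite set of optimal fits with distinct residual sign vectors, so it applies unchanged. ∎
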